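# How far does physics extrapolate? Minimax exponents for physics-informed prediction outside the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PDE prior should help most where there are no observations, yet the known rates for physics-informed regression are measured on the support of the data. We study the minimax risk away from this support. The target satisfies a linear constant-coefficient PDE on a convex domain, up to a modeling error $\delta$. No boundary condition is known, and $n$ noisy values are observed in a convex subdomain. We show that the best polynomial rate near a point $x$ is $(\delta^2+1/n)^{\theta(x)}$, up to an arbitrarily small loss in the exponent. The number $\theta(x)$ is given by a variational formula over analytic discs in the complex zero set of the symbol.

The l�ower bound holds for every operator. The physics-informed kernel estimator matches it for smooth targets whenever this zero set has finitely many singular points. This covers all operators in two variables, and the Laplace, Helmholtz, heat and wave operators in every dimension. For hypoelliptic operators, the exponent does not depend on the smoothness of the target. In two variables, we compute $\theta$ explicitly for every operator. The proof identifies the optimal Hölder exponent of unique continuation between convex sets.

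**Keywords:** physics-informed machine learning, extrapolation, minimax rates, kernel methods, unique continuation

## 1. Introduction

**Physics-informed machine learning and extrapolation.** A PDE penalty (Raissi et al., 2019) serves two purposes in regression. It reduces the error where data are available, and it carries information to regions without data. Doumèche (2025, Chapter 2) stresses the second purpose with two examples: forecasting beyond a training period, and reconstructing a flow measured in part of a vessel. That work proves consistency on the support of the design and controls the PDE residual on the whole domain. It then argues that a better model should give better predictions elsewhere.

However, a small residual does not bound the error outside the data. Without boundary conditions, a solution can be tiny where it is observed and large nearby. We ask where physics gives a polynomial rate, what this rate is, and how it depends on the quality of the model.

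**Hybrid modeling outside the data.** Let $d\ge2$, and let $\omega\subseteq\Omega\subset\mathbb R^d$ be nonempty bounded open convex sets. We observe $n$ independent copies of $(X,Y)$, where $Y=f^\star(X)+\varepsilon$. The design $X$ takes values in $\omega$ and has a density bounded away from zero there. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$.

The prior is an operator $\mathscr D=P(\partial)$, where $P$ is a real polynomial of degree $r\ge1$. For an integer $s\ge r$ with $s>d/2$, and for $\delta\in[0,1]$, set
$$\mathcal F_s(\delta)=\{f:\ \|f\|_{H^s(\Omega)}\le1,\ \|\mathscr Df\|_{L^2(\Omega)}\le\delta\}.$$
Predictions are assessed on a nonempty open set $K$ with $\bar K\subset\Omega$, which may be disjoint from $\omega$. The minimax risk is
$$\mathcal M_n(\delta)=\inf_{\hat f}\ \sup_{f^\star\in\mathcal F_s(\delta)}\mathbb E\|\hat f-f^\star\|^2_{L^2(K)}.$$
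Our reference method is the kernel estimator of Doumèche (2025, Chapter 3), tuned as follows:
$$\hat f_n=\mathop{\rm argmin}_{f\in H^s(\Omega)}\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda_n\|f\|^2_{H^s(\Omega)}+\|\mathscr Df\|^2_{L^2(\Omega)},\qquad\lambda_n=\delta^2+\frac1n.\tag{1}$$

**Contributions.**

- In Section 3, we define a function $\theta:\Omega\to[0,1]$ from the complex zeros of $P$ and the support functions of $\omega$ and $\Omega$. We prove that it is the optimal Hölder exponent for continuing solutions from $\omega$ (Theorem 3.5).
- In Section 4, we show that $\theta$ is the minimax exponent of extrapolation, in both $1/n$ and $\delta^2$. The estimator (1) attains it with a tuning that depends on neither $K$ nor $\theta$ (Theorem 4.1).
- In Section 5, we compute $\theta$ for every operator in two variables (Theorem 5.1), and for heat and wave problems in any dimension.

The upper bounds use Assumption 3.4, which is automatic when $d=2$. The theorems are proved in the appendices.

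## 2. Related works

**Rates for hybrid modeling.** Doumèche (2025) bounds the error of (1) in $L^2(\mathbb P_X)$ through an effective dimension. Doumèche (2026) obtains minimax rates in $n$ and $\delta$ for classes of elliptic and hyperbolic operators. Gogolashvili (2026) does so when the kernel and the operator share an eigenbasis. These results concern the support of the design. Konen and Nickl (2025) obtain parametric forecasting rates for the periodic Navier–Stokes equations, where the forward problem is well posed. Golubev and Khasminskii (1999) treat statistical continuation problems that can be diagonalized.

**Stability of unique continuation.** John (1960) distinguished Hölder from logarithmic stability, and showed that the former can fail for waves. Hörmander (1972) studied which constant-coefficient operators admit Hölder estimates across a hyperplane. For elliptic equations, many estimates with some positive exponent are known (Alessandrini et al., 2009).

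The best exponent limits every numerical method (Burman et al., 2025). To our knowledge, it has been identified only in special settings. These include holomorphic functions of one variable, where it is a harmonic measure (see Trefethen, 2020), and separable geometries such as concentric balls (Korevaar and Meyers, 1994).

**Tools.** The study of a PDE through plurisubharmonic functions on the zero set of its symbol goes back to Ehrenpreis and to Hörmander (1973). The link between interpolation of norms and plurisubharmonic envelopes is due to Semmes (1988) and Berndtsson (2018), among others. We combine these ideas with Poletsky's disc formula and the Ohsawa–Takegoshi theorem. The passage from a modulus of continuity to a risk follows Donoho (1994).

## 3. The extrapolation exponent

Let $V=\{\zeta\in\mathbb C^d:P(\zeta)=0\}$, and write $\langle x,\zeta\rangle=\sum_jx_j\zeta_j$. For $\zeta\in V$, the function $e_\zeta(y)=e^{\langle y,\zeta\rangle}$ solves $\mathscr De_\zeta=0$. Its supremum on a bounded set $B$ is $e^{h_B(\zeta)}$, where
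$$h_B(\zeta)=\sup_{y\in B}\langle y,\operatorname{Re}\zeta\rangle.$$
Integrals over the unit circle $\mathbb T$ use normalized arc length, and $|A|$ is the measure of $A\subseteq\mathbb T$.

**Definition 3.1 (Analytic disc).** An analytic disc is a continuous map $Z$ from the closed unit disc to $V$ that is holomorphic in the interior. For a Borel set $A\subseteq\mathbb T$ and $x\in\Omega$, let
$$J(Z,A,x)=\int_Ah_\omega(Z)+\int_{\mathbb T\setminus A}h_\Omega(Z)-\langle x,\operatorname{Re}Z(0)\rangle.$$

By the mean value property, $J$ is unchanged when $\omega$, $\Omega$ and $x$ are translated together.

**Definition 3.2 (Extrapolation exponent).** For $\alpha\in[0,1]$, let $\mathcal C_\alpha$ be the set of $x\in\Omega$ for which there is $k\ge0$ such that
$$J(Z,A,x)\ge-k\int_{\mathbb T}\log(2+|Z|)\quad\text{for all analytic discs $Z$ and all $A$ with }|A|=\alpha.\tag{2}$$
The extrapolation exponent is $\theta(x)=\sup\{\alpha:x\in\operatorname{int}\mathcal C_\alpha\}$. For $B\subseteq\Omega$, we set $\theta(B)=\inf_B\theta$.

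For a constant disc, (2) says that one exponential solution obeys a Hölder inequality with exponent $\alpha$. This test is too optimistic, because superpositions can cancel on $\omega$. Theorem 3.5 shows that nonconstant discs account for all such cancellations.

**Proposition 3.3 (Geometry of the exponent).**

1. The sets $\mathcal C_\alpha$ are convex, contain $\bar\omega\cap\Omega$, and decrease with $\alpha$. Hence $\{\theta>\alpha\}$ is open and convex.
2. The exponent is unchanged when $\omega$, $\Omega$ and $x$ are dilated together, even if $P$ is not homogeneous.
3. If $P$ is homogeneous, one may take $k=0$ in (2).

*Proof.* The functional $J$ is affine in $x$ and nonnegative for $x\in\bar\omega$. It decreases when $A$ grows, since $h_\omega\le h_\Omega$. A dilation multiplies $J$ by a constant, which $k$ absorbs. For the last claim, apply (2) to $LZ$ and let $L\to\infty$. ∎

By the second property, $\theta$ depends neither on the diffusivity of a heat equation nor on the nonzero wave number of a Helmholtz equation.

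**Assumption 3.4 (Isolated singularities).** Let $P_0$ be the product of the distinct irreducible factors of $P$. The polynomials $P_0,\partial_1P_0,\dots,\partial_dP_0$ have finitely many common zeros in $\mathbb C^d$.

This holds for every operator when $d=2$. In any dimension, it holds for:

- every evolution operator $\partial_1-Q(\partial_2,\dots,\partial_d)$;
- the Laplace, Helmholtz, wave and Klein–Gordon operators, and their powers;
- $P(\partial)-c$, for any $P$ and all but finitely many constants $c$.

To state the stability theorem, define
$$W_N(x,\eta)=\sup\big\{|u(x)|:\ u\in C^\infty(\mathbb R^d,\mathbb C),\ \mathscr Du=0,\ \|u\|_{C^N(\Omega)}\le1,\ \|u\|_{C^N(\omega)}\le\eta\big\}.$$
A *$\beta$-family at $x$* consists of a set $A$ with $|A|=\beta$ and analytic discs $(Z_L)_{L\ge L_0}$ such that $J(Z_L,A,x)\le-cL$ for some $c>0$. We also require $L\mapsto Z_L$ to be $C^1$ for the supremum norm, with $\|Z_L\|_\infty+\|\partial_LZ_L\|_\infty$ of polynomial growth. Such a family violates (2). Conversely, if $P$ is homogeneous, every $x\in\Omega\setminus\mathcal C_\beta$ has one, of the form $Z_L=LZ$.

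**Theorem 3.5 (Optimal Hölder exponent).**

(i) Let $\mathscr D$ be any operator, $x\in\Omega\setminus\mathcal C_\beta$, and $\beta<\alpha\le1$. Then, for every $N$,
$$\limsup_{\eta\to0}\eta^{-\alpha}W_N(x,\eta)=\infty.$$
If there is a $\beta$-family at $x$, then $W_N(x,\eta)\ge c_N\eta^\beta$ for all $\eta\in(0,1]$, with $c_N>0$.

(ii) Under Assumption 3.4, let $0<\alpha<\theta(\bar K)$. There are compact sets $\omega_1\subset\omega$ and $\Omega_1\subset\Omega$, and constants $N$ and $C$, such that every solution $u\in C^N(\Omega)$ of $\mathscr Du=0$ satisfies
$$\sup_K|u|\le C\,\|u\|_{C^N(\omega_1)}^{\alpha}\,\|u\|_{C^N(\Omega_1)}^{1-\alpha}.\tag{3}$$

The main step is (ii). Condition (2) produces a plurisubharmonic weight on the product of $V$ with a strip. Two extensions with this weight place evaluation at $x$ in a holomorphic family of functionals. On one edge of the strip, these functionals use only the values of $u$ in $\omega$. The three-lines theorem then gives (3).

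## 4. Convergence rates

Let $\mathcal E$ be the bounded right inverse of $\mathscr D$ recalled in Appendix A, and let $\Pi f=f-\mathcal E\mathscr Df$. Thus $\Pi f$ is an exact solution.

**Theorem 4.1 (Minimax rate of extrapolation).** The constants $c,C>0$ below do not depend on $n$ or $\delta$.

(i) Let $\mathscr D$ be any operator, and let $\theta(K)<\alpha<1$. For every admissible $s$,
$$\sup_{n\ge1}\ n^\alpha\mathcal M_n(0)=\infty\qquad\text{and}\qquad\sup_{0<\delta\le1}\ \delta^{-2\alpha}\inf_{n\ge1}\mathcal M_n(\delta)=\infty.$$
If some point of $K$ has a $\beta$-family with $\beta<\alpha$, then
$$\mathcal M_n(\delta)\ge c\,(\delta^2+1/n)^\alpha\quad\text{for all $n$ and $\delta$}.\tag{4}$$
This is always the case when $P$ is homogeneous, and in the setting of Theorem 5.1.

(ii) Under Assumption 3.4, let $0<\alpha<\theta(\bar K)$. For every sufficiently large $s$,
$$\sup_{f^\star\in\mathcal F_s(\delta)}\mathbb E\|\hat f_n-f^\star\|^2_{L^2(K)}\le C\,(\delta^2+1/n)^\alpha.\tag{5}$$

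(iii) If, in addition, $\mathscr D$ is hypoelliptic, then $\Pi\hat f_n$ satisfies (5) for every admissible $s$.

The numbers $\theta(K)$ and $\theta(\bar K)$ coincide when $\theta$ is continuous on $\bar K$. By monotonicity, they also coincide for all but countably many balls with a given center $x$. Both tend to $\theta(x)$ as the ball shrinks.

For example, take the Laplacian in any dimension, or the heat operator in one space dimension, and suppose that $\theta(K)=\theta(\bar K)<1$. Then, for every admissible $s$,
$$\mathcal M_n(\delta)=(\delta^2+1/n)^{\theta(K)+o(1)}\qquad\text{as }\delta^2+1/n\to0.$$

**Remark 4.2 (The value of a better model).** Modeling error and sampling error are amplified in the same way. At the level of exponents, observations beyond the first $\delta^{-2}$ bring no gain. Dividing the root mean squared error by ten requires a model that is $10^{1/\theta}$ times more accurate and a sample that is $10^{2/\theta}$ times larger. The lower bound applies to every estimator, including neural networks.

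## 5. Application: explicit exponents

**All operators in two variables.** When $d=2$, the curve $V$ splits, outside a compact set, into finitely many branches. Each branch has a direction $v\in\mathbb C^2\setminus\{0\}$ such that $\operatorname{dist}(\zeta,\mathbb Cv)=o(|\zeta|)$. We call the branch

- *elliptic* if $v$ is not a multiple of a real vector;
- *wave-like* if $v$ is real and $\operatorname{dist}(\zeta,\mathbb Cv)$ is bounded;
- *heat-like* if $v$ is real and $\operatorname{dist}(\zeta,\mathbb Cv)$ is unbounded.

To each branch $b$ we attach a function $\theta_b$ on $\Omega\setminus\bar\omega$.

For an elliptic branch, $y\mapsto\langle y,v\rangle$ identifies $\mathbb R^2$ with $\mathbb C$. Let $\theta_b$ be harmonic in this coordinate, with boundary values $1$ on $\partial\omega$ and $0$ on $\partial\Omega$.

For real $v$, let $\ell$ be the line through $x$ orthogonal to $v$. If $\ell$ misses $\omega$, set $\theta_b(x)=0$. Otherwise, $x$ lies on a segment of $\ell\cap(\Omega\setminus\bar\omega)$ with endpoints $x_\omega\in\partial\omega$ and $x_\Omega\in\partial\Omega$. Then set
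$$\theta_b(x)=1\quad\text{(wave-like)},\qquad\theta_b(x)=\frac{|x-x_\Omega|}{|x_\omega-x_\Omega|}\quad\text{(heat-like)}.$$

**Theorem 5.1 (Exponent in two variables).** Let $d=2$, and let $\mathscr D$ be any operator. If there is an elliptic branch, assume that $\bar\omega\subset\Omega$. Then $\theta=\min_b\theta_b$ on $\Omega\setminus\bar\omega$.

For the advection equation used in the experiments of Doumèche (2025, Chapter 2), $\theta$ equals $1$ on the characteristics that meet the data and $0$ elsewhere. For the heat equation on the rod $(-1,1)$, observed on $(-a,a)$ during a time window, the exponent at position $y>a$ is $(1-y)/(1-a)$ within the window. After the window, it is $0$.

**Example 5.2 (Heat equation in higher dimension).** Write $x=(x_0,x')$, where $x_0$ is time and $x'$ has dimension at least two. Let $\omega=I\times B(0,a)$ and $\Omega=I\times B(0,b)$. For $x_0\in I$ and $a<|x'|<b$,
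$$\theta(x)=\frac{\log(b/|x'|)}{\log(b/a)}.$$
Indeed, a disc has the form $Z=(Z_0,Z')$ with $Z_0=\langle Z',Z'\rangle$. Hence $|\operatorname{Re}Z'|$ differs from $|Z'|/\sqrt2$ by at most $|\operatorname{Re}Z_0|^{1/2}$. The time variable contributes at least $c\int|\operatorname{Re}Z_0|$ to $J$, which absorbs these differences, on $\mathbb T$ and at the center, up to a constant.

Let $\varrho=a$ on $A$ and $\varrho=b$ off $A$, with $|A|=\alpha$. Since $\log|Z'|$ is subharmonic, $\int\varrho|Z'|\ge a^\alpha b^{1-\alpha}|Z'(0)|$. Thus $J\ge-C$ when $a^\alpha b^{1-\alpha}\ge|x'|$.

Conversely, let $x'=|x'|e_1$ and $Z=(0,g\,(e_1+ie_2))$, where $g$ is the outer function with $|g|=1/\varrho$ on $\mathbb T$ and $g(0)>0$. Then $J=1-|x'|/(a^\alpha b^{1-\alpha})$. If this is negative, replace $g(w)$ by $g(\rho w)$ with $\rho$ close to $1$. The multiples of the resulting disc form an $\alpha$-family.

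**Example 5.3 (Wave equation).** The formula recovers John's instability: if one light ray through $x$ misses $\bar\omega$, then $\theta(x)=0$. Take $x=0$. There is a real vector $\nu$, orthogonal to the ray, with $\langle\nu,y\rangle\le-c<0$ on $\omega$. Choose a real-analytic curve $\Gamma$ in $V\cap\mathbb R^d$ with $\Gamma'(0)=\nu$, and put $\gamma(t)=i\Gamma(-it)$. Then $\operatorname{Re}\gamma(t)=(\operatorname{Re}t)(\nu+O(|t|))$.

Given any arc $A$, take a small holomorphic $t(w)$ whose real part on $\mathbb T$ is a nonnegative smooth bump supported in $A$. Then $J(\gamma\circ t,A,0)<0$, and homogeneity gives $\theta(0)=0$.

For forecasting, take $\omega=(-1,0)\times U$, unit speed, and $x_0>0$. If the closed ball of center $x'$ and radius $x_0$ lies in $U$, energy estimates give $W_N\le C\eta$ near $x$, for $N$ large. Hence $\theta(x)=1$ by Theorem 3.5(i). Otherwise, points arbitrarily close to $x$ have a ray missing $\bar\omega$, and $\theta(x)=0$.

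## 6. Conclusion

Outside the data, the accuracy of physics-informed regression is governed by a function $\theta$ built from the complex zeros of the symbol and the geometry of the two domains. It gives both the optimal stability exponent of the PDE and the minimax exponent of the statistical problem.

Some questions remain open. We do not know whether the disc formula stays exact when $V$ has infinitely many singular points. For operators that are not hypoelliptic, the exponent is identified only as $s\to\infty$. Without a $\beta$-family, our lower bound holds along a sequence of sample sizes rather than for each $n$. Finally, constant coefficients and convexity are both essential to the proof.

## Appendix A. Some fundamentals of complex and functional analysis

We abbreviate plurisubharmonic to psh. Support functions $h_B$ are psh.

**Theorem A.1 (Disc envelopes; Poletsky, 1991; Rosay, 2003).** Let $g$ be a continuous function on a complex manifold $M$. Let $\varphi(p)$ be the infimum of $\int_{\mathbb T}g\circ\gamma$ over holomorphic maps $\gamma$ from a neighborhood of the closed unit disc to $M$ with $\gamma(0)=p$. Then $\varphi\le g$, and on each component $\varphi$ is psh or identically $-\infty$.

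**Theorem A.2 (Extension with $L^2$ bounds; Ohsawa and Takegoshi, 1987; Ohsawa, 1988).** Let $M$ be a Stein manifold of dimension $q$, let $\varphi$ be psh on $M$, and let $g$ be holomorphic on $M$ with $dg\ne0$ on $Y=\{g=0\}$. Let $f$ be a holomorphic $(q-1)$-form on $Y$ for which the right-hand side below is finite. There is a holomorphic $q$-form $F$ on $M$, equal to $f\wedge dg$ at the points of $Y$, such that
$$\int_M\frac{|F\wedge\bar F|\,e^{-\varphi}}{(1+|g|^2)^2}\le C_q\int_Y|f\wedge\bar f|\,e^{-\varphi}.$$

**Theorem A.3 (Paley–Wiener and division; Hörmander, 1983, Theorems 7.3.1 and 7.3.2).** Let $B$ be compact and convex, and let $G$ be entire with $|G(\zeta)|\le(1+|\zeta|)^ke^{h_B(\zeta)}$. Then $G(\zeta)=T(e_\zeta)$ for a distribution $T$ supported in $B$. For any compact neighborhood $B_1$ of $B$, one has $|T(u)|\le C\|u\|_{C^N(B_1)}$, where $N$ and $C$ depend only on $k$, $B$ and $B_1$.

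Moreover, let $T$ have compact support and let $Q\ne0$ be a polynomial. If $T(e_\zeta)/Q(\zeta)$ is entire, then $T=T_1\circ Q(\partial)$, with $T_1$ supported in the convex hull of $\operatorname{supp}T$.

**A right inverse.** There is a linear map $\mathcal E$, bounded on every $H^k(\Omega)$ with $k\ge0$, such that $\mathscr D\mathcal Eg=g$. To construct it, apply Stein's extension operator (Stein, 1970, Chapter VI), multiply by a cutoff, and convolve with the real part of a regular fundamental solution (Hörmander, 1983, Theorems 10.2.1 and 10.3.1).

**Interpolation.** For a bounded open convex set $O$ and $k\ge N+d$, Sobolev embedding and interpolation give
$$\|u\|_{C^N(O)}\le C\,\|u\|_{L^2(O)}^{1-(N+d)/k}\,\|u\|_{H^k(O)}^{(N+d)/k}.\tag{A.1}$$

## Appendix B. Proof of Theorem 3.5

### Proof of part (i)

Translate so that $x=0$. Write $W(\eta)=W_N(0,\eta)$, and let $\|\cdot\|_\omega$ and $\|\cdot\|_\Omega$ be the two $C^N$ norms. Every smooth solution on $\mathbb R^d$ satisfies $|u(0)|\le W(\eta)\max(\|u\|_\omega/\eta,\|u\|_\Omega)$. By the Hahn–Banach theorem, there are linear functionals on these solutions such that
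$$u(0)=\ell_\eta(u)+\ell'_\eta(u),\qquad|\ell_\eta(u)|\le\frac{W(\eta)}{\eta}\|u\|_\omega,\qquad|\ell'_\eta(u)|\le W(\eta)\|u\|_\Omega.\tag{B.1}$$

**Step 1: A Hölder estimate implies the disc condition.** Suppose, for a contradiction, that $W(\eta)\le C\eta^\alpha$ on $(0,1]$. Let $\Lambda_0=\ell_1$, and for $j\ge1$ let
$$\Lambda_j=\ell_{2^{-j}}-\ell_{2^{1-j}}=\ell'_{2^{1-j}}-\ell'_{2^{-j}}.$$
Then $u(0)=\sum_j\Lambda_j(u)$ and
$$|\Lambda_j(u)|\le C\min\big(2^{j(1-\alpha)}\|u\|_\omega,\ 2^{-j\alpha}\|u\|_\Omega\big).$$

Take a disc $Z$ and a set $A$ with $|A|=\beta$. The function $w\mapsto\Lambda_j(e_{Z(w)})$ is holomorphic and continuous up to $\mathbb T$, so the logarithm of its modulus is subharmonic. Use the first bound on $A$ and the second off $A$. Since $\|e_\zeta\|_{C^N(B)}\le(2+|\zeta|)^Ne^{h_B(\zeta)}$, we obtain
$$|\Lambda_j(e_{Z(0)})|\le C\,2^{j(\beta-\alpha)}\exp\Big(J(Z,A,0)+N\int_{\mathbb T}\log(2+|Z|)\Big).$$
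The numbers $\Lambda_j(e_{Z(0)})$ sum to $1$, and $\beta<\alpha$. The exponential is therefore bounded below by a positive constant. This gives (2), contradicting $0\notin\mathcal C_\beta$.

**Step 2: A family gives a bound at every scale.** Let $(Z_L)$ be a $\beta$-family at $0$. Fix $\eta$ and set $g(L)=\ell_\eta(e_{Z_L(0)})$. By (B.1), $|g(L_0)-1|\le CW(\eta)$. Also,
$$h_\omega(Z_L(0))\le\int_{\mathbb T}h_\omega(Z_L)\le J(Z_L,A,0)\le-cL,$$
so $g(L)\to0$ as $L\to\infty$.

The function $u_{L,w}=\partial_Le_{Z_L(w)}$ is a solution that vanishes at $0$. Hence $\ell_\eta(u_{L,w})=-\ell'_\eta(u_{L,w})$, and this holomorphic function of $w$ obeys both bounds in (B.1). Subharmonicity gives
$$|g'(L)|\le CW(\eta)\,\eta^{-\beta}(1+L)^Ce^{-cL}.$$
Integrating over $[L_0,\infty)$ yields $1\le CW(\eta)\eta^{-\beta}$. ∎

### Proof of part (ii)

Choose $\beta$ with $\alpha<\beta<\theta(\bar K)$, and translate so that $0\in\omega$. The convex hull $B$ of $\bar K\cup\{0\}$ is a compact subset of $\operatorname{int}\mathcal C_\beta$.

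Choose real linear coordinates in which the leading homogeneous part of $P_0$ vanishes at no coordinate vector. Fix $j$, write $P_j=\partial_jP_0$, and set $V_j=V\setminus\{P_j=0\}$. This is a Stein manifold. The coordinates $\zeta'=(\zeta_i)_{i\ne j}$ map it locally biholomorphically to $\mathbb C^{d-1}$, with at most $r$ points in each fiber. We give it the pullback $d\lambda$ of Lebesgue measure. It is dense in $V$, because $P_0$ is square-free and has a constant leading coefficient in $\zeta_j$.

Let $S=\{z\in\mathbb C:0<\operatorname{Re}z<1\}$.

**Step 1: A plurisubharmonic weight.** For small $\rho>0$, the set $(1-\rho)^{-1}B$ lies in a polytope with vertices in $\mathcal C_\beta$. Since $J$ is affine in $x$, one constant $k$ works in (2) throughout this polytope. Put $\omega'=(1-\rho)\omega$ and $\Omega'=(1-\rho)\Omega$, which are relatively compact in $\omega$ and $\Omega$. Multiplying (2) by $1-\rho$ gives, for $|A|=\beta$,
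$$\int_Ah_{\omega'}(Z)+\int_{\mathbb T\setminus A}h_{\Omega'}(Z)+k\int_{\mathbb T}\log(2+|Z|)\ge h_B(Z(0)).\tag{B.2}$$

On $V_j\times S$, define
$$g(\zeta,z)=(\operatorname{Re}z)\,h_{\omega'}(\zeta)+(1-\operatorname{Re}z)\,h_{\Omega'}(\zeta)+k\log(2+|\zeta|),$$
and let $\varphi$ be its envelope from Theorem A.1.

Consider a disc $(Z,z)$ with $z(0)=\beta$. On $\mathbb T$, the function $\operatorname{Re}z$ has values in $(0,1)$ and mean $\beta$. Let $A$ be a set of measure $\beta$ on which $(h_{\Omega'}-h_{\omega'})(Z)$ takes its largest values. Then
$$\int_{\mathbb T}(\operatorname{Re}z)(h_{\Omega'}-h_{\omega'})(Z)\le\int_A(h_{\Omega'}-h_{\omega'})(Z).$$
So $\int g(Z,z)$ is at least the left-hand side of (B.2). It follows that $\varphi$ is psh, and
$$\varphi\le g,\qquad\varphi(\zeta,\beta)\ge h_B(\zeta).\tag{B.3}$$

**Step 2: Extension along the strip.** Fix $x\in B$. No constant below depends on $x$. By (B.3),
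$$\int_{V_j}|e^{\langle x,\zeta\rangle}|^2e^{-2\varphi(\zeta,\beta)}(1+|\zeta|^2)^{-d}\,d\lambda\le r\int_{\mathbb C^{d-1}}(1+|\zeta'|^2)^{-d}<\infty.$$
Apply Theorem A.2 on $V_j\times S$, with the function $z-\beta$, the weight $2\varphi+d\log(1+|\zeta|^2)$, and the form $e^{\langle x,\zeta\rangle}d\zeta'$. We obtain a holomorphic function $F$ on $V_j\times S$ with $F(\zeta,\beta)=e^{\langle x,\zeta\rangle}$ and
$$\int_{V_j\times S}|F|^2e^{-2g}(1+|\zeta|^2)^{-d}(1+|z-\beta|^2)^{-2}\le C.$$

Choose $0<\kappa<\min(\beta,1-\beta)$ so small that $(\beta-\kappa)/(1-2\kappa)\ge\alpha$ and that the closure $\omega''$ of $(1-2\kappa)\omega'+2\kappa\Omega'$ lies in $\omega$. For $\kappa\le\operatorname{Re}z\le1-\kappa$, set $B_z=\omega''$ if $\operatorname{Re}z=1-\kappa$, and $B_z=\overline{\Omega'}$ otherwise.

If $|z'-z|<\kappa$, then $g(\zeta,z')\le h_{B_z}(\zeta)+k\log(2+|\zeta|)$. The sub-mean value inequality in $z$ therefore gives
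$$\int_{V_j}|F(\zeta,z)|^2e^{-2h_{B_z}(\zeta)}(1+|\zeta|^2)^{-d-k}\,d\lambda\le C(1+|z|)^4.\tag{B.4}$$

**Step 3: From the zero set to distributions.** Fix such a $z$. Apply Theorem A.2 on the Stein manifold $\mathbb C^d\setminus\{P_j=0\}$, with the function $P_0$, the psh weight in (B.4), and the form $F(\cdot,z)d\zeta'$. Since $d\zeta'\wedge dP_0=\pm P_j\,d\zeta$, we obtain a holomorphic function $G_z$ that equals $P_jF(\cdot,z)$ on $V_j$ and satisfies
$$\int_{\mathbb C^d}|G_z|^2e^{-2h_{B_z}}(1+|\zeta|^2)^{-d-k}(1+|P_0|^2)^{-2}\le C(1+|z|)^4.$$
Being locally square integrable, $G_z$ extends holomorphically across $\{P_j=0\}$. Averaging over unit balls gives, for some $k_1$,
$$|G_z(\zeta)|\le C(1+|z|)^2(1+|\zeta|)^{k_1}e^{h_{B_z}(\zeta)}.$$

Choose compact convex neighborhoods $\omega_1\subset\omega$ of $\omega''$ and $\Omega_1\subset\Omega$ of $\overline{\Omega'}\cup\omega_1\cup B$. By Theorem A.3, $G_z(\zeta)=T_z(e_\zeta)$ for a distribution $T_z$ with
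$$|T_z(u)|\le C(1+|z|)^2\|u\|_{C^N(\Omega_1)}.$$
When $\operatorname{Re}z=1-\kappa$, the same bound holds with $\omega_1$ in place of $\Omega_1$.

**Step 4: The three-lines theorem.** Let $u=\sum_lc_le_{\zeta_l}$ be a finite sum with $\zeta_l\in V_j$. Then
$$T_z(u)=\sum_lc_lP_j(\zeta_l)F(\zeta_l,z)$$
is holomorphic in $z$, whatever choices were made in Step 3. At $z=\beta$ it equals $P_j(\partial)u(x)$. Apply the three-lines theorem to $e^{z^2}T_z(u)$. Since $\omega_1\subset\Omega_1$, the exponent $(\beta-\kappa)/(1-2\kappa)$ can be lowered to $\alpha$. Thus, for $Q=P_j$,
$$\sup_B|Q(\partial)u|\le C\,\|u\|_{C^N(\omega_1)}^\alpha\,\|u\|_{C^N(\Omega_1)}^{1-\alpha}.\tag{B.5}$$

Fix an open convex set $O$ with $\Omega_1\subset O$ and $\bar O\subset\Omega$. Let $\mathcal N_m=\{u\in C^\infty(O):P_0(\partial)^mu=0\}$. Suppose that a distribution $T$ with compact support in $O$ annihilates all $e_\zeta$ with $\zeta\in V_j$. Then $T(e_\zeta)$ vanishes on $V$, so it is divisible by the square-free polynomial $P_0$. By Theorem A.3, $T$ annihilates $\mathcal N_1$. The sums above are therefore dense in $\mathcal N_1$, and (B.5) holds on $\mathcal N_1$ for $Q=P_1,\dots,P_d$.

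**Step 5: Singular points and repeated factors.** Let $I_m$ be the set of polynomials $Q$ for which (B.5) holds on $\mathcal N_m$, for some $N$ and $C$. It is an ideal, because $\mathcal N_m$ is stable under differentiation. It contains $P_0^m$.

We first show that if $I_m$ has finitely many zeros, then $1\in I_m$. Otherwise, $\mathbb C[\zeta]/I_m$ has a finite basis $1=Q_1,\dots,Q_M$. For $u\in\mathcal N_m$, the vector $U=(Q_l(\partial)u)_l$ satisfies $\partial_iU=M_iU+R_i$. Here $M_i$ is a constant matrix, and the entries of $R_i$ have the form $Q(\partial)u$ with $Q\in I_m$. Grönwall's inequality on the segments from $0$ to the points of $B$ gives
$$\sup_B|U|\le C\Big(|U(0)|+\max_i\sup_B|R_i|\Big).$$
As $0\in\omega_1\subset\Omega_1$, this proves (B.5) for $Q=1$, a contradiction.

By Step 4 and Assumption 3.4, $1\in I_1$. Suppose now that $1\in I_m$, and let $u\in\mathcal N_{m+1}$. Put $v=P_0(\partial)^mu\in\mathcal N_1$. Leibniz's formula gives $P_0(\partial)^m(y_j^mv)=m!\,P_j(\partial)^mv$. Hence
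$$m!\,P_j(\partial)^mu-y_j^mv\in\mathcal N_m.$$
Applying (B.5) with $Q=1$ to this function and to $v$ shows that $P_j^m\in I_{m+1}$ for every $j$. So $I_{m+1}$ has finitely many zeros, and $1\in I_{m+1}$.

Finally, $P$ divides $P_0^r$, so (3) holds for smooth solutions on $O$. Mollification extends it to solutions in $C^N(\Omega)$. ∎

## Appendix C. Proof of Theorem 4.1

### Lower bound

Choose $\theta(K)<\beta<\alpha_1<\alpha$. Some point of $K$ is not interior to $\mathcal C_\beta$. Since $K$ is open, there is $x\in K\setminus\mathcal C_\beta$. Take $N>\max(s,d)$ so large that $\alpha_2=\alpha_1/(1-d/N)<\alpha$.

By Theorem 3.5(i), for a sequence of values $\eta\to0$ there are solutions $u$ with
$$\|u\|_{C^N(\Omega)}\le1,\qquad\|u\|_{C^N(\omega)}\le\eta,\qquad|u(x)|\ge\eta^{\alpha_1}.$$
Since $P$ is real, we can multiply by a phase and take real parts, so we may assume that $u$ is real. Inequality (A.1), on a ball around $x$ contained in $K$, gives $\|u\|_{L^2(K)}\ge c\eta^{\alpha_2}$.

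**Sampling error.** For a small constant $c_0$, both $0$ and $c_0u$ belong to $\mathcal F_s(0)$. If $n\le\eta^{-2}$, the Kullback–Leibler divergence between the two sample laws is at most $c_0^2/(2\sigma^2)$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal M_n(0)\ge c\eta^{2\alpha_2}$. Taking $n=\lfloor\eta^{-2}\rfloor$ proves the first claim.

**Modeling error.** Let $\tilde u$ be the Stein extension of $u|_\omega$, so that $\|\tilde u\|_{H^s(\mathbb R^d)}\le C\eta$. For a small constant $c_0$, the function $f=c_0(u-\tilde u)$ belongs to $\mathcal F_s(\eta)$ and vanishes on $\omega$. For small $\eta$, it satisfies $\|f\|_{L^2(K)}\ge c\eta^{\alpha_2}$. No sample distinguishes $f$ from $0$, so $\mathcal M_n(\eta)\ge c\eta^{2\alpha_2}$ for all $n$. This proves the second claim.

If $x\in K$ has a $\beta$-family, these constructions are available for every small $\eta$. Taking $\eta=n^{-1/2}$ and $\eta=\delta$, and using the monotonicity of $\mathcal M_n(\delta)$ in $n$ and $\delta$, gives (4). The families needed in two variables are built in Appendix D.

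### Upper bounds

**Lemma C.1 (Risk of linear functionals).** For every bounded linear functional $\ell$ on $H^s(\Omega)$ and every $f^\star\in\mathcal F_s(\delta)$,
$$\mathbb E\,\ell(\hat f_n-f^\star)^2\le C\sup_{v\in\mathcal B}\ell(v)^2,$$
where $C$ does not depend on $\ell$, and
$$\mathcal B=\big\{v:\ \|v\|^2_{L^2(\mathbb P_X)}+\|\mathscr Dv\|^2_{L^2(\Omega)}+\lambda_n\|v\|^2_{H^s(\Omega)}\le\lambda_n\big\}.$$

*Proof.* Equip $H^s(\Omega)$ with the squared norm $\|f\|^2=\lambda_n\|f\|^2_{H^s}+\|\mathscr Df\|^2_{L^2}$. Then $\|f^\star\|^2\le2\lambda_n$. The representer $k_x$ of evaluation at $x$ satisfies $\|k_x\|^2\le C_0/\lambda_n\le C_0n$.

Let $\hat\Sigma=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$ and $\Sigma=\mathbb E\hat\Sigma$. We have
$$\hat f_n-f^\star=(I+\hat\Sigma)^{-1}\Big(\frac1n\sum_i\varepsilon_ik_{X_i}-f^\star\Big).$$
If $g$ represents $\ell$, conditioning on the design gives
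$$\mathbb E\,\ell(\hat f_n-f^\star)^2\le\big(\sigma^2/n+\|f^\star\|^2\big)\,\mathbb E\langle g,(I+\hat\Sigma)^{-1}g\rangle.$$

We now use the Sherman–Morrison formula, in the spirit of Mourtada and Rosasco (2022). With $c=(1+C_0)^{-1}$, every bounded operator $M\succeq I$ satisfies
$$\mathbb E\Big(M+\frac{k_X\otimes k_X}{n}\Big)^{-1}\preceq M^{-1}-\frac cnM^{-1}\Sigma M^{-1}\preceq\Big(M+\frac cn\Sigma\Big)^{-1}.$$
Replacing the $n$ observations one at a time yields $\mathbb E(I+\hat\Sigma)^{-1}\preceq(I+c\Sigma)^{-1}\preceq c^{-1}(I+\Sigma)^{-1}$. To conclude, note that $\lambda_n\langle g,(I+\Sigma)^{-1}g\rangle=\sup_{\mathcal B}\ell^2$. ∎

Let $v\in\mathcal B$, and write $v=u+w$ with $u=\Pi v$ and $w=\mathcal E\mathscr Dv$. The design density is bounded below, so
$$\|w\|_{L^2(\Omega)}+\|u\|_{L^2(\omega)}\le C\lambda_n^{1/2},\qquad\|w\|_{H^{s-r}(\Omega)}+\|u\|_{H^{s-r}(\Omega)}\le C.\tag{C.1}$$

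**Proof of (ii).** Choose $\alpha<\alpha'<\theta(\bar K)$, and let $N$ be given by Theorem 3.5(ii) for $\alpha'$. Put $\gamma=1-(N+d)/(s-r)$, and take $s>r$ so large that $\gamma\alpha'\ge\alpha$. By (A.1) and (C.1),
$$\|w\|_{C^0(\Omega)}+\|u\|_{C^N(\omega)}\le C\lambda_n^{\gamma/2},\qquad\|u\|_{C^N(\Omega)}\le C.$$
Then (3) gives $\sup_K|v|^2\le C\lambda_n^\alpha$. Apply Lemma C.1 to evaluation at each $x\in K$, and integrate over $K$.

**Proof of (iii).** By hypoellipticity and the closed graph theorem, solutions satisfy $\|u\|_{C^N(\omega_1)}\le C\|u\|_{L^2(\omega)}$ and $\|u\|_{C^N(\Omega_1)}\le C\|u\|_{L^2(\Omega)}$. So (3) and (C.1) give $\sup_K|\Pi v|^2\le C\lambda_n^\alpha$, for every admissible $s$. Apply Lemma C.1 to the functionals $v\mapsto\Pi v(x)$, integrate over $K$, and use $\|f^\star-\Pi f^\star\|_{L^2(\Omega)}\le C\delta$. ∎

## Appendix D. Proof of Theorem 5.1

Translate so that $x=0$. By Puiseux's theorem, each branch can be written
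$$\zeta=tv+qv',\qquad t=\tau^m,\quad q=q(\tau),\quad|\tau|>R,$$
where $q$ is holomorphic and $q=O(|t|^\gamma)$ for some $\gamma\in(0,1)$. When $v$ is real, we take $(v,v')$ orthonormal, so that $\ell=\mathbb Rv'$. If $\ell$ meets $\omega$, we orient $v'$ from $\omega$ toward $0$.

For an elliptic branch, we work in the complex coordinate $\langle y,v\rangle$ and use two classical facts. First, the harmonic function $H$ of a convex ring, equal to $1$ on the inner boundary and $0$ on the outer one, depends continuously on the two convex sets. Second, a ring containing $0$ has a holomorphic universal covering $\Psi$, defined on the strip $S$ and periodic in $\operatorname{Im}z$, with $H(\Psi(z))=\operatorname{Re}z$ and $\Psi(H(0))=0$.

### The inequality $\theta\le\theta_b$

Let $\theta_b(0)<\alpha<1$. We build a $\beta$-family at $0$ with $\beta\le\alpha$.

In the first two cases below, it suffices to find a zero-free holomorphic function $t(w)$, continuous on the closed disc, with $J(tv,A,0)<0$. Here $J$ is defined by the same formula, although $tv$ need not lie in $V$. Indeed, for large $L$, the function $Lt$ lifts to a disc $Z_L$ in the branch, and $J(Z_L,A,0)=LJ(tv,A,0)+o(L)$.

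**Elliptic branch.** Enlarge $\omega$ and $\Omega$ slightly to convex sets with analytic boundaries, keeping $H(0)<\alpha$. Then $\Psi$ extends to $\bar S$ with $\Psi'\ne0$. Put $t=-1/\Psi'$.

On each edge of $S$, the vector $-\Psi'$ is an outer normal at $\Psi$ to the corresponding convex set. The support function of that set at $tv$ is therefore $\operatorname{Re}(t\Psi)$, which is bounded and harmonic on $S$.

Map the unit disc conformally onto $S$, sending $0$ to $\beta$, and let $A$ be the preimage of $\{\operatorname{Re}z=1\}$. Then $|A|=\beta$ and
$$J(tv,A,0)\le-\operatorname{Re}\frac{\Psi(\beta)}{\Psi'(\beta)}.$$
This is negative when $\beta$ is slightly larger than $H(0)$. Replacing $w$ by $\rho w$, with $\rho$ close to $1$, makes $t$ continuous on the closed disc and preserves the sign.

**Real direction, with $\ell\cap\bar\omega=\emptyset$.** We may assume that $\langle y,v\rangle\le-c$ on $\omega$, the other sign being symmetric. Take an arc $A$ of measure $\alpha$, and let $\operatorname{Re}t$ on $\mathbb T$ be a nonnegative smooth bump supported in $A$. Add an imaginary constant to make $t$ zero-free. Then $J(tv,A,0)<0$.

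If $\ell$ meets $\bar\omega$ but not $\omega$, this construction applies at points arbitrarily close to $0$. Hence $\theta(0)=0$ in that case too.

**Heat-like branch, with $\ell\cap\omega\ne\emptyset$.** Write $x_\omega=-pv'$ and $x_\Omega=p'v'$, so that $\theta_b(0)=p'/(p+p')$. The supporting lines at these points are transverse to $\ell$. Hence there are real numbers $b_\omega$ and $b_\Omega$ with
$$h_\omega(b_\omega v+v')=-p,\qquad h_\Omega(b_\Omega v+v')=p'.$$

We have $q\sim c\tau^l$ with $0<l<m$. From one ray on which $t$ is imaginary to the next, the argument of $c\tau^l$ increases by $\pi l/m<\pi$. So $\operatorname{Re}(c\tau^l)>0$ on one of these rays. On it, take $t_L$ proportional to $L^{m/l}$, with $\operatorname{Re}q(t_L)\sim L$.

Let $|A|=\alpha$, and let $Q$ be a polynomial whose real part is close, in $L^1(\mathbb T)$, to $b_\omega\mathbf 1_A+b_\Omega\mathbf 1_{\mathbb T\setminus A}$. Let $Z_L$ be the disc with $t=t_L+LQ(w)$. Since $L=o(|t_L|)$ and $dq/dt\to0$, we have $q=q(t_L)+o(L)$ on this disc. For large $L$, the ratio $J(Z_L,A,0)/L$ is thus as close as we wish to $-\alpha p+(1-\alpha)p'$, which is negative.

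### The inequality $\theta\ge\min_b\theta_b$

Let $0<\alpha<\min_b\theta_b(0)$. This condition is open in $x$, so it suffices to prove that $J(Z,A,0)\ge-C$ for all discs and all $|A|=\alpha$. Put $\zeta_0=Z(0)$.

**Step 1: A first bound.** We always have $J\ge h_\omega(\zeta_0)$. For each real direction, $\omega$ contains a segment $-pv'+[-2a,2a]v$, so
$$h_\omega(\zeta)\ge-p\operatorname{Re}q+2a|\operatorname{Re}t|.\tag{D.1}$$
This settles the case where $\zeta_0$ lies in a bounded part of $V$, on a wave-like branch, or on a heat-like branch with $|\operatorname{Re}t|\ge|t|/2$.

**Step 2: Local barriers.** For the remaining points, set $g(\zeta,z)=(\operatorname{Re}z)h_\omega(\zeta)+(1-\operatorname{Re}z)h_\Omega(\zeta)$. We will find an open part $U\ni\zeta_0$ of the branch, a number $\alpha_0\in[\alpha,1)$, and a psh function $\psi$ near $\bar U\times S$ such that
$$\psi\le g\ \text{ on }U\times S,\qquad\psi\le h_\omega\ \text{ on }\partial U\times S,\qquad\psi(\zeta_0,\alpha_0)\ge-C,\tag{D.2}$$
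with $C$ independent of $\zeta_0$.

This is enough. Enlarge $A$ to measure $\alpha_0$, which can only decrease $J$. Let $z(w)$ be holomorphic, with $z(0)=\alpha_0$ and with real part the Poisson integral of $\mathbf 1_A$. Put $\varphi=\max(h_\omega,\psi)$ on $U\times S$ and $\varphi=h_\omega$ elsewhere. By the gluing lemma, $\varphi(Z(w),z(w))$ is subharmonic. Since $\varphi\le g$, averaging over circles of radius tending to $1$ gives $-C\le\varphi(\zeta_0,\alpha_0)\le J$.

**Step 3: Elliptic branch.** Shrink $\omega$ and $\Omega$ to relatively compact convex sets $\omega'$ and $\Omega'$ whose ring satisfies $\alpha_0:=H(0)\ge\alpha$. The maximum principle in this ring gives
$$\operatorname{Re}(t\Psi(z))\le(\operatorname{Re}z)\,h_{\omega'}(tv)+(1-\operatorname{Re}z)\,h_{\Omega'}(tv).$$
Since $|\operatorname{Re}(tv)|\ge c|t|$ and $q=o(|t|)$, the right-hand side is at most $g$ on $U=\{|\tau|>R_1\}$, for $R_1$ large. As $\partial U$ is compact and $\Psi$ is bounded, $\psi=\operatorname{Re}(t\Psi(z))-C$ satisfies (D.2).

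**Step 4: Heat-like branch.** Choose $p,p',a>0$ such that $\alpha_0:=p'/(p+p')\ge\alpha$, the segment $-pv'+[-2a,2a]v$ lies in $\omega$, and the segment $p'v'+[-2a,2a]v$ lies in $\Omega$. With $y(z)=p'-(p+p')\operatorname{Re}z$, we have $y(\alpha_0)=0$ and
$$g\ge y(z)\operatorname{Re}q+2a|\operatorname{Re}t|.$$

Let $U$ be the component of $\{|\tau|>R_1,\ |\operatorname{Re}t|<|t|/2\}$ containing $\zeta_0$, with $R_1$ large. On a slightly larger sector, $t$ is a coordinate. There, the bounds $|q|\le C|t|^\gamma$ and $|dq/dt|\le C|t|^{\gamma-1}$ give $|q(t)-q(t')|\le C|t-t'|^\gamma$.

Fix $\gamma<\gamma'<1$. Take an even Gevrey probability density $\chi$ supported in $[-a,a]$ whose Laplace transform satisfies $|\hat\chi(t)|\le Ce^{a|\operatorname{Re}t|-|t|^{\gamma'}}$. Note that $\hat\chi\ge1$ on $\mathbb R$. Let $t_0$ be the coordinate of $\zeta_0$, put $t_1=i\operatorname{Im}t_0$, and define
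$$\psi=y(z)\operatorname{Re}q(t_1)+\log|\hat\chi(t-t_1)|-C_1.$$
This function is psh, and $\psi(\zeta_0,\alpha_0)\ge-C_1$. Since $\gamma'>\gamma$,
$$\psi\le y(z)\operatorname{Re}q(t)+a|\operatorname{Re}t|+C_2-C_1,$$
with $C_2$ independent of $t_0$. For $C_1$ large, this gives $\psi\le g$. On $\partial U$, either $t$ is bounded or $|\operatorname{Re}t|=|t|/2$. In both cases, (D.1) and $q=o(|t|)$ give $\psi\le h_\omega$ once $C_1$ is large. This proves (D.2), and the theorem. ∎

Finally, suppose that $\theta(K)<\beta<\alpha<1$. Then $K$ contains a point outside $\mathcal C_\beta$. This point lies outside $\bar\omega$, and some $\theta_b$ is at most $\beta$ there. The first part of this appendix provides a family with parameter less than $\alpha$, at this point or at a nearby point of $K$. This is the claim used in Theorem 4.1(i).
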